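\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\renewcommand{\vec}{\mathbf}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rF}[1]{\vec{r}_{#1}^{\mathrm{F}}}
\newcommand{\rG}[1]{\vec{r}_{#1}^{\mathrm{G}}}

\title{A pigeonhole proof of the near-optimality of\\
the full orthogonalization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof that, in exact arithmetic and from a common initial
guess, one of the iterates $0,1,\ldots,k$ of the full orthogonalization method
(FOM) has a residual norm at most $\sqrt{k+1}$ times that of the $k$th GMRES
iterate. The proof picks a large coordinate of the GMRES residual in the Arnoldi
basis and takes one inner product. It needs no recurrence or summation formula
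for the residual norms, and it allows FOM to break down at some steps.
An explicit positive definite example attains the bound.
\end{abstract}

\noindent\textbf{Key words.} Full orthogonalization method, GMRES, near-optimality

\noindent\textbf{AMS subject classifications.} 65F10

\section{Introduction}

Given a real or complex square matrix $\vec{A}$ and a vector
$\vec{b}\neq\vec{0}$, the \emph{full orthogonalization method} (FOM)
\cite{saad81} and the \emph{generalized minimal residual method} (GMRES)
\cite{saadschultz} look for an approximate solution of $\vec{A}\vec{x}=\vec{b}$
in the Krylov subspace
\[
  \K_k:=\operatorname{span}\{\vec{b},\vec{A}\vec{b},\ldots,\vec{A}^{k-1}\vec{b}\}.
\]
We work in exact arithmetic and start both methods from zero.\footnote{For
another common initial guess, replace $\vec{b}$ by the initial residual.
We do not need $\vec{A}$ to be nonsingular.}

Let $d$ be the largest dimension reached by these subspaces. The Arnoldi
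algorithm \cite{arnoldi} generates orthonormal vectors
$\vec{q}_1=\vec{b}/\|\vec{b}\|_2,\vec{q}_2,\ldots,\vec{q}_d$ such that the
columns of $\vec{Q}_j=[\vec{q}_1,\ldots,\vec{q}_j]$ span $\K_j$. With
$\vec{H}_j:=\vec{Q}_j^*\vec{A}\vec{Q}_j$, and with $\vec{e}_j$ denoting the
$j$th coordinate vector, the Arnoldi relation is
\begin{equation}\label{eqn:arnoldi}
  \vec{A}\vec{Q}_j=\vec{Q}_j\vec{H}_j+h_{j+1,j}\,\vec{q}_{j+1}\vec{e}_j^\T
  \quad(1\le j<d),
  \qquad
  \vec{A}\vec{Q}_d=\vec{Q}_d\vec{H}_d .
\end{equation}
For $j<d$ the vectors $\vec{A}\vec{b},\ldots,\vec{A}^j\vec{b}$ are linearly
independent, so $\vec{A}\vec{Q}_j$ has full column rank.

The iterates of the two methods are
\[
  \vec{x}_j^{\mathrm{F}}:=\|\vec{b}\|_2\,\vec{Q}_j\vec{H}_j^{-1}\vec{e}_1,
  \qquad
  \vec{x}_k^{\mathrm{G}}\in
  \operatorname*{argmin}_{\vec{x}\in\K_k}\|\vec{b}-\vec{A}\vec{x}\|_2,
\]
and their residuals are $\rF{j}:=\vec{b}-\vec{A}\vec{x}_j^{\mathrm{F}}$ and
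$\rG{k}:=\vec{b}-\vec{A}\vec{x}_k^{\mathrm{G}}$, with $\rF{0}=\rG{0}=\vec{b}$.
If $\vec{H}_j$ is singular or $j>d$, there is no $j$th FOM iterate and we put
$\|\rF{j}\|_2=\infty$.

We use one property of each method. Substituting the FOM iterate into
\eqref{eqn:arnoldi} shows that, whenever it exists,
\begin{equation}\label{eqn:F}
  \rF{j}\ \text{is a multiple of}\ \vec{q}_{j+1}\qquad(0\le j<d),
\end{equation}
and that $\rF{d}=\vec{0}$ if $\vec{H}_d$ is nonsingular. The normal equations of
the GMRES least squares problem say that
\begin{equation}\label{eqn:G}
  \rG{k}\perp\vec{A}\K_k .
\end{equation}

A given FOM iterate may have a huge residual, or may not exist at all.
Nevertheless, Chen and Meurant \cite{chenmeurant} showed that the best FOM
residual up to step $k$ is within a factor $\sqrt{k+1}$ of the GMRES residual.
Their proof, like the others we know (see Section~\ref{sec:past}), passes
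through an exact formula that links $\|\rG{k}\|_2$ to all the earlier FOM
residual norms. This note shows that the formula can be skipped.

\section{Convergence bounds}

The following is \cite[Theorem~2.1]{chenmeurant}.

\begin{theorem}\label{thm:main}
For every $k\ge1$,
\[
  \min_{0\le j\le k}\|\rF{j}\|_2\le\sqrt{k+1}\cdot\|\rG{k}\|_2 .
\]
\end{theorem}

The idea is that $\vec{0}$, $\rG{k}$ and $\rF{j}$ form a right triangle whose
hypotenuse lies along $\vec{q}_{j+1}$. We therefore choose the Arnoldi vector
that makes the smallest angle with $\rG{k}$.

\begin{proof}
Write $\vec{r}=\rG{k}$ and suppose that $\vec{r}\ne\vec{0}$. Since
$\vec{r}\in\K_{k+1}$ is a combination of at most $k+1$ orthonormal Arnoldi
vectors, one of them, $\vec{q}_{j+1}$ with $0\le j\le k$ and $j<d$, satisfies
\begin{equation}\label{eqn:pigeon}
  |\vec{r}^*\vec{q}_{j+1}|\ge\frac{\|\vec{r}\|_2}{\sqrt{k+1}}>0 .
\end{equation}
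The $j$th FOM iterate exists. Indeed, if $j\ge1$ and
$\vec{H}_j\vec{y}=\vec{0}$, then $\vec{A}\vec{Q}_j\vec{y}$ is a multiple of
$\vec{q}_{j+1}$ by \eqref{eqn:arnoldi} and is orthogonal to $\vec{r}$ by
\eqref{eqn:G}. So it vanishes by \eqref{eqn:pigeon}, and $\vec{y}=\vec{0}$.
As $\rF{j}-\vec{r}\in\vec{A}\K_k$, applying \eqref{eqn:G}, \eqref{eqn:F} and
\eqref{eqn:pigeon} in turn gives
\begin{equation}\label{eqn:key}
  \|\vec{r}\|_2^2
  =|\vec{r}^*\rF{j}|
  =|\vec{r}^*\vec{q}_{j+1}|\,\|\rF{j}\|_2
  \ge\frac{\|\vec{r}\|_2\,\|\rF{j}\|_2}{\sqrt{k+1}},
\end{equation}
which is the claim.

If instead $\vec{r}=\vec{0}$, then $\vec{b}\in\vec{A}\K_k$. Hence $d\le k$, and
$\vec{A}\K_d$ contains $\vec{b},\vec{A}\vec{b},\ldots,\vec{A}^{d-1}\vec{b}$.
Thus $\vec{A}\vec{Q}_d=\vec{Q}_d\vec{H}_d$ has rank $d$, so $\vec{H}_d$ is
nonsingular and $\rF{d}=\vec{0}$.
\end{proof}

The constant cannot be lowered. In \cite[Theorem~2.3]{chenmeurant} this is
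deduced from a theorem on prescribing FOM residual norms, and an explicit
non-Hermitian example appears in \cite{hrs}. The familiar second-difference
matrix also works, and can be checked by inspection.

\begin{theorem}\label{thm:sharp}
For every $k\ge1$, equality holds in Theorem~\ref{thm:main} for
$\vec{b}=\vec{e}_1$ and the symmetric positive definite matrix
\[
  \vec{A}=\begin{bmatrix}
   1&-1&&\\
   -1&2&\ddots&\\
   &\ddots&\ddots&-1\\
   &&-1&2
  \end{bmatrix}\in\mathbb{R}^{(k+1)\times(k+1)} .
\]
\end{theorem}

\begin{proof}
We have $\vec{x}^\T\vec{A}\vec{x}=\sum_{i=1}^k(x_i-x_{i+1})^2+x_{k+1}^2$, so
$\vec{A}$ is positive definite and every $\vec{H}_j$ is nonsingular. Also
$\K_j=\operatorname{span}\{\vec{e}_1,\ldots,\vec{e}_j\}$ for $j\le k+1$.
The first $k$ columns of $\vec{A}$ are independent and each sums to zero, so
$\vec{A}\K_k$ is the orthogonal complement of the all-ones vector $\vec{1}$.
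Consequently, the entries of $\vec{b}-\vec{A}\vec{x}$ sum to one for every
$\vec{x}\in\K_k$. Now \eqref{eqn:F} forces $\rF{j}=\vec{e}_{j+1}$ for
$0\le j\le k$, and \eqref{eqn:G} forces $\rG{k}=\vec{1}/(k+1)$. These vectors
have norms $1$ and $1/\sqrt{k+1}$.
\end{proof}

\section{Discussion}

\subsection{Past work}\label{sec:past}

Besides \cite{chenmeurant}, the bound can be found, up to the indexing of the
constant, in Saad's book \cite[Section~6.5.7]{saad03}, to which Chen
\cite[Theorem~5.13]{handbook} traces it. Higgins, Reed and Szyld \cite{hrs}
recently carried it over to Widlund's method. All four sources obtain it by
bounding each term by the largest one in the identity
\begin{equation}\label{eqn:sum}
  \frac{1}{\|\rG{k}\|_2^2}=\sum_{j=0}^k\frac{1}{\|\rF{j}\|_2^2}\qquad(k<d),
\end{equation}
where $1/\infty=0$. The work in those proofs lies in establishing
\eqref{eqn:sum}, for which there are three usual routes.
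\begin{enumerate}
\item[(i)] Relate $\|\rF{j}\|_2$ to $\|\rG{j}\|_2$ and $\|\rG{j-1}\|_2$, using
Givens rotations \cite{brown,cullumgreenbaum,saad03} or angles between
subspaces \cite{eiermannernst}, and then telescope over $j$.
\item[(ii)] Construct by recurrence a left null vector
$(\vartheta_1,\ldots,\vartheta_{k+1})$ of the $(k+1)\times k$ Arnoldi matrix,
express both residual norms through it, and match its zeros with the FOM
breakdowns; see \cite[Theorem~3.12]{meuranttebbens} and \cite{eshofsleijpen}.
This is the route taken in \cite{chenmeurant,hrs}.
\item[(iii)] Show that the FOM residuals are mutually orthogonal and that
$\rG{k}$ is an affine combination of them, and minimize over the weights. This
is residual smoothing \cite{weiss,gutknechtrozloznik}. Steps at which FOM breaks
down require a further argument.
\end{enumerate}

None of these arguments is long, but each accounts for every step
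$0,\ldots,k$ and evaluates $\|\rG{k}\|_2$. The proof of Theorem~\ref{thm:main}
does neither. It examines a single FOM iterate, and the one inequality
\eqref{eqn:pigeon} shows both that this iterate exists and that its residual is
small. The vector $\rG{k}$ is used as it is given, so no auxiliary sequence has
to be built and no minimization problem has to be solved.

The equalities in \eqref{eqn:key} are not new. For $j=k$ they amount to the
classical cosine relation between the two residual norms
\cite[Theorem~3.4]{eiermannernst}. For general $j$, the closest statement we
know is that of Soodhalter \cite[Appendix~A]{soodhalter}, who records that the
Arnoldi coordinates of the GMRES residual are inversely proportional to the FOM
residuals, as a corollary of the relation in~(i). The numbers
$\vec{r}^*\vec{q}_i$ are also proportional to the $\vartheta_i$ in~(ii).
Our contribution is only to read the equalities off the normal equations and to
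combine them with the pigeonhole choice \eqref{eqn:pigeon}. We have not seen
the theorem proved in this way.

\subsection{The best FOM iterate}

Nothing is lost by bypassing \eqref{eqn:sum}. Let $k<d$, so that
$\vec{r}=\rG{k}\ne\vec{0}$, and let $0\le j\le k$. If
$\vec{r}^*\vec{q}_{j+1}\ne0$, the argument in the proof of
Theorem~\ref{thm:main} shows that the $j$th FOM iterate exists. Conversely, if
it exists, the two equalities in \eqref{eqn:key} hold, and so
$\vec{r}^*\vec{q}_{j+1}\ne0$. Therefore
\[
  \frac{1}{\|\rF{j}\|_2}=\frac{|\vec{r}^*\vec{q}_{j+1}|}{\|\vec{r}\|_2^2}
  \qquad(0\le j\le k),
\]
breakdowns included. A coordinate of $\vec{r}$ of largest modulus thus marks the
FOM iterate with the smallest residual so far, and summing the squares over $j$
recovers \eqref{eqn:sum}.

\section{Conclusion}

The near-optimality of FOM follows from the orthogonality properties
\eqref{eqn:F} and \eqref{eqn:G} of the two methods. The factor $\sqrt{k+1}$
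appears because a unit vector with $k+1$ coordinates has one of modulus at least
$1/\sqrt{k+1}$.

\end{document}
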